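# Capacity of Slotted Aloha Networks with Given Access Probabilities: Computable for One Hop, Inapproximable for Two

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study buffered slotted Aloha with a general directed interference relation. Every transmitting node has a given rational access probability, strictly between 0 and 1, and is silent when its queue is empty. Flows have fixed routes and independent Bernoulli arrivals. The capacity of such a network is the factor by which a given vector of arrival rates can be scaled before stability is lost.**

**If all routes have one hop, the capacity can be computed to any precision. Our main result concerns routes of at most two hops. Stability is then undecidable, and no algorithm, whatever its running time, approximates the capacity within any constant factor. The networks in the proof have infinite buffers and no saturated sources, and every transmission attempt has a positive chance of success.**

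## I. Introduction

An Aloha node with an empty queue does not interfere with its neighbors, so the service rate of each queue depends on the state of the others. Finding the arrival rates for which such a system is stable is a classical problem, going back to Tsybakov and Mikhailov [18] and Rao and Ephremides [13]. For single-hop traffic there are exact results for a special arrival law [1], asymptotic results for many users [4], and a recursive criterion involving the stationary laws of subsystems [17], [5].

Work on multi-hop networks usually relies instead on the *saturation throughput region*, which is calculated as if no queue were ever empty. Liu and Stolyar [11] show that their queue back-pressure random access algorithm (QBRA) is stable inside this region, which has a convex description in logarithmic coordinates. Their benchmark, OPT, is plain Aloha with precomputed access probabilities and silent empty queues, and they evaluate it by simulation. This raises a basic question: given the access probabilities, what load can a multi-hop Aloha network actually carry?

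We work in the interference model of [11] and obtain the following results.

(i) For single-hop routes, the capacity is computable to any precision (Theorem 1, proved in Section IV). This is an effective form of the recursion in [17], [5].

(ii) For routes of at most two hops and any fixed $R\ge1$, no algorithm distinguishes networks that are stable at all loads up to $1$ from networks that are transient at all loads from $1/R$ up (Theorem 2, proved in Sections V–VII). Hence every sufficient condition for stability that can be decided by an algorithm is conservative by an unbounded factor on some networks.

In both results the access probabilities are part of the input and may differ between nodes. The construction for (ii) uses asymmetric interference and exact relations between these probabilities. We make no claim about the capacity optimized over access probabilities.

The closest earlier results concern deterministic systems. Gamarnik [6] proved undecidability of stability for constrained walks, already with deterministic transitions. Gamarnik and Katz proved it, for a given initial state, for deterministic priority networks that allow finite buffers and zero service times [7], and for fluid paths of the Skorokhod problem [8]. Recently, Baeumer and Kresin [2] proved undecidability of stationarity for a class of Hawkes processes.

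The reductions in [6]–[8] store counter values exactly in queue lengths. In Aloha no node can stop another from delivering packets, so stored counts are always being corrupted. We store data in differences between the times at which large queues empty. The stationary constants that govern these times are not known explicitly, but by symmetry they affect the computation only through a common factor. A second construction, in Section VII, removes the need for saturated sources and produces the gap $R$.

Several ingredients are borrowed. Recursive restarting of a computation is due to Hooper [10], and its use with piecewise linear maps to Blondel et al. [3]. Our clock is a growing oscillation of the kind found by Rybko and Stolyar [15], whose network is also a component in [7]. The final stability argument follows Stolyar [16].

## II. Basic Notation and Definitions

We write $\|\cdot\|$ for the maximum norm, $[z]^+=\max\{z,0\}$, and $y\wedge z=\min\{y,z\}$. Given a scale parameter $n$, "with high probability" (w.h.p.) means with probability $1-O(n^{-3})$.

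A continuous path $q\ge0$ is the *reflection* of a *net input* $N$ if $q=q(0)+N+P$, where $P(0)=0$ and $P$ is nondecreasing and increases only when $q=0$. The reflection is unique and is Lipschitz in $(q(0),N)$ for the uniform norm. Two reflections of the same net input keep their order, and their distance does not increase. In particular, they coincide forever once the larger one reaches zero.

## III. System Model

### A. Wireless Network Model

Time is slotted. Each flow $r$ has a fixed route, and different routes have no common node. Thus a transmitting node $j$ has one queue $Q_j$, with an infinite buffer, and one outgoing link. The middle node of a two-hop route is its *relay*.

In each slot, every nonempty node $j$ transmits with probability $p_j\in(0,1)$, independently of everything else. Each link has a specified set of nodes that *jam* it. A transmission succeeds if and only if its receiver and all nodes jamming the link are silent.

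Packets arrive at the source of flow $r$ as a Bernoulli process of rate $\theta\lambda_r$, independently across flows. The numbers $p_j$ and $\lambda_r>0$ are rational. The *load* $\theta>0$ is *admissible* if all $\theta\lambda_r<1$.

For an admissible load, $\boldsymbol Q(t)$ is an irreducible aperiodic Markov chain. The network is *stable* if this chain is positive recurrent. Its *capacity* is
$$\theta^*=\sup\{\theta\text{ admissible}:\text{ the network is stable at every load in }(0,\theta]\}.$$

### B. Main Results

*Theorem 1:* There is an algorithm which, given a network with single-hop routes and a rational $\epsilon>0$, computes $\theta^*$ to within $\epsilon$.

It is undecidable whether a two-counter machine halts when started with zero counters [12]. Below, "halts" refers to this start.

*Theorem 2:* Given a two-counter machine $\mathsf C$ and an integer $R\ge1$, one can compute a network, with routes of at most two hops and all $\lambda_r<1$, such that:

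(a) if $\mathsf C$ halts, the network is stable at every load $\theta\in(0,1]$;

(b) otherwise, it is transient at every admissible load $\theta\ge1/R$.

*Corollary 1:* For networks with routes of at most two hops, stability at load $1$ is undecidable. For each constant $A\ge1$, no algorithm always returns a number in $[\theta^*/A,A\theta^*]$.

The corollary follows by taking $R>A^2$.

### C. Fluid Limits and Averaging

Let $I_j=1\{Q_j=0\}$. Take initial states of size $O(n)$, and scale space and time by $n$. Almost surely, every subsequence has a further subsequence along which the queue lengths, and the times spent at each value of $\boldsymbol I$, converge uniformly on compact sets to Lipschitz functions.

Denote the limiting queue lengths by $\boldsymbol q(t)$. For a function $f$ of $\boldsymbol I$, let $\langle f\rangle(t)$ be the derivative of the limit of its time integral. By Azuma's inequality, at almost every time,
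$$q_j'=\langle\text{mean one-slot increment of }Q_j\rangle,\qquad \langle I_j\rangle=0\ \text{ if }q_j>0. \tag{1}$$
We omit "almost everywhere" for derivatives, and we omit the brackets inside integrals.

*Proposition 1:* Let $\boldsymbol Z$ be an irreducible chain on $\mathbb Z_+^d$ with bounded jumps. Suppose that for some positive vector $\boldsymbol w$ and some $T$, the $T$-step drift of $\boldsymbol w\cdot\boldsymbol Z$ is uniformly negative outside a finite set. Then $\boldsymbol Z$ has a stationary law $\pi$. Let $f$ be bounded and $\Delta=\|\boldsymbol Z(0)\|+n^{3/4}$. For a constant $C$, w.h.p. for all $t$ up to a fixed multiple of $n$,
$$\Big|\sum_{s<t}f(\boldsymbol Z(s))-t\pi(f)\Big|\le C\Delta,\qquad \|\boldsymbol Z(t)\|\le n^{3/4}\ \text{ if }t\ge C\Delta.$$

*Proof:* The drift bounds of [9] and irreducibility give $\mathbb E_{\boldsymbol x}e^{a\tau}\le e^{C(1+\|\boldsymbol x\|)}$ for some $a>0$, where $\tau$ is the first positive time at the origin. So w.h.p. $\tau=O(\Delta)$. After $\tau$, the path consists of i.i.d. excursions whose lengths and heights have exponential tails. Apply Bernstein's inequality and a union bound. ■

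## IV. Single-Hop Networks

*Proof of Theorem 1.* With common access coins and coupled arrivals, the queue lengths are nondecreasing in the initial state and in $\theta$. In particular, stability at one load implies stability at smaller loads.

For a nonempty set $S$ of nodes, let the nodes in $S$ always behave as nonempty, and start the others empty. Let $\sigma_i^T(S,\theta)$ be the expected throughput of $i\in S$ over the first $T$ slots. It is computable for rational $\theta$, and it is nonincreasing in $T$ and $\theta$. Denote its limit in $T$ by $\sigma_i(S,\theta)$. We use two kinds of finite certificate.

An *instability certificate* is a pair $(S,T)$ with $\theta\lambda_i>\sigma_i^T(S,\theta)$ for all $i\in S$. Emptying the nodes outside $S$ every $T$ slots can only help those in $S$. The strong law for these blocks shows that large queues in $S$ never empty, with positive probability. So the chain is transient.

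A *stability certificate* is a positive rational vector $\boldsymbol w$ and an integer $T$ such that $\mathbb E_{\boldsymbol x}[\boldsymbol w\cdot\boldsymbol Q(T)]<\boldsymbol w\cdot\boldsymbol x$ whenever $\|\boldsymbol x\|=T$. The $T$-step increment depends only on the numbers $x_i\wedge T$. Hence Proposition 1 applies and the chain is stable.

Let $\theta<\theta'$, and suppose there is no instability certificate at $\theta'$. Then every $S$ contains a node $i$ with
$$\theta\lambda_i<\theta'\lambda_i\le\sigma_i(S,\theta')\le\sigma_i(S,\theta).$$
So we can number the nodes $1,\dots,d$ in such a way that $\theta\lambda_i\le\sigma_i(\{i,\dots,d\},\theta)-\delta$ for all $i$, with some rational $\delta\in(0,1)$. Put $w_i=(\delta/4)^i$. Let system $i$ consist of nodes $1,\dots,i$, with the later nodes treated as nonempty. We show by induction that system $i$ has a stability certificate at $\theta$.

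Consider a fluid limit of system $i$ at a time when $\boldsymbol q\ne0$, and let $j$ be its first nonzero coordinate. The earlier coordinates have zero derivative. From this time on, their queues are dominated by system $j-1$ started from a state of size $o(n)$. Proposition 1, with a union bound over starting slots, gives $q_j'\le-\delta$. The later coordinates grow at rate at most $1$. Hence $(\boldsymbol w\cdot\boldsymbol q)'\le-\delta w_j/2$. A fluid limit with $\|\boldsymbol q(0)\|=1$ is nonzero on $[0,1)$, so $(\boldsymbol w,T)$ is a certificate for all large $T$.

Thus a simultaneous search for a stability certificate at $\theta$ and an instability certificate at $\theta'$ always terminates. It proves $\theta^*\ge\theta$ or $\theta^*\le\theta'$. Repeated trisection computes $\theta^*$. ■

## V. From the Halting Problem to a Piecewise Linear Map

### A. A Machine that Halts from Every Configuration

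A *stack machine* has finitely many states and finitely many stacks, each holding an infinite binary sequence. Depending on the state and the top symbols, it either halts, or changes state and performs on each stack a push, a pop, or nothing.

*Lemma 1:* From $\mathsf C$ one can construct a stack machine with the following properties. If $\mathsf C$ halts, the lengths of its runs from all configurations are uniformly bounded. Otherwise, it has an infinite run, from a specified state and all-zero stacks, that pops only symbols it has pushed.

*Proof:* We use a form of Hooper's recursion [10]. There are stacks $F_0,F_1,C_1,C_2$. The *value* of a stack is its number of leading ones, and $C_1,C_2$ represent the counters in this way. For $a\in\{0,1\}$ and $b=1-a$, procedure $P_a$ is as follows.

1. If the top of $F_a$ is 0, return. Otherwise pop it, push 0 on $F_b,C_1,C_2$, and set a local variable to the initial state of $\mathsf C$.
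2. While the top of $F_a$ is 1: move it to $F_b$; simulate one step of $\mathsf C$, halting if $\mathsf C$ halts; call $P_b$.
3. While the top of $F_b$ is 1: call $P_b$; pop $F_b$ and push 1 on $F_a$; pop each $C_i$ whose top is 1.
4. Pop $F_b,C_1,C_2$, push 1 on $F_a$, and return.

The main program repeats "push 1 on $F_0$; call $P_0$". Call sites and local variables are saved as words of fixed length on a fifth stack, and an invalid word causes a halt. The index $a$ is kept in the finite control.

The *fuel* of a call to $P_a$ is the value of $F_a$ at entry. A call with finite fuel $j\ge1$ makes only calls with smaller fuel. By induction, it simulates $j-1$ steps of $\mathsf C$ from zero counters and returns with all stacks restored, unless the machine halts first. If $\mathsf C$ does not halt, the main program therefore gives the required run.

Suppose $\mathsf C$ halts in $j_0$ steps. Then any call with fuel above $j_0$, including infinite fuel, leads to a halt. Assume there is an infinite run. Every call started during this run has fuel at most $j_0$, and returns with the stacks restored.

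Consider the procedures already in progress at the start. Their loops terminate, since the fuel of successive calls increases in line 2, and is finite and decreases in line 3. Control cannot reach the main program, where fuel increases forever. So infinitely many of these procedures return, one after another.

If a return from $P_a$ leaves $F_a$ with value at least $j$, then its caller $P_b$ returns with $F_b$ of value at least $j+1$. If $j\ge2$, the caller also makes a call with fuel at least $j-1$. The fuel is therefore unbounded, a contradiction. So every run halts, and compactness of the configuration space gives a uniform bound. ■

### B. Encoding by Sums and Absolute Values

*Lemma 2:* From $\mathsf C$ one can compute numbers $\mu\in[1,2]$ and $C_0$, and a map $\Psi$ whose coordinates have the form
$$\Psi_i(\boldsymbol z)=|z_a+z_b-z_c-z_e|, \tag{2}$$
with indices depending on $i$. There is a coordinate $o$ with $\Psi_o\equiv0$, and a coordinate $\rho$ that appears on no right-hand side. Moreover:

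(a) If $\mathsf C$ halts, some iterate of $\Psi$ is identically zero.

(b) Otherwise there is $\hat{\boldsymbol z}\ge0$, with $\hat z_o=0$, such that for small $\epsilon$ the conditions
$$\|\boldsymbol z^0-\hat{\boldsymbol z}\|\le\epsilon,\qquad\|\boldsymbol z^{k+1}-\Psi(\boldsymbol z^k)\|\le\epsilon(\mu/10)^k$$
imply $\|\boldsymbol z^k\|\le C_0\mu^k$ and $z_\rho^k=(1+O(\epsilon))\mu^k$, uniformly in $k$.

*Proof:* We first define a map $F$ on nonnegative vectors. They have a scale coordinate $r$, a coordinate $e_\sigma$ for each state of the stack machine, and a coordinate $x_j$ for each stack. State $\sigma$ is encoded by $e_\sigma=r$ and $e_{\sigma'}=0$ for $\sigma'\ne\sigma$. A stack $w_1w_2\dots$ is encoded by $r\sum_i(2w_i+1)5^{-i}$.

If the top symbol is $w$, then $x_j/r\in A_w$, where $A_0=[0.25,0.35]$ and $A_1=[0.65,0.75]$. Pushing and popping $w$ are the linear maps
$$x\mapsto\frac{x+(2w+1)r}{5},\qquad x\mapsto5x-(2w+1)r.$$
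For $r=1$ they are inverse bijections between $[0,1]$ and $B_w$, where $B_0=[0.2,0.4]$ and $B_1=[0.6,0.8]$.

For each non-halting instruction $\iota$, with state $\sigma$ and top symbols $w_j$, let $L_{\iota j}$ be its linear action on stack $j$. Let $d_\iota$ be the maximum of $|e_\sigma-r|$, the other $e_{\sigma'}$, and the distances from $x_j$ to $rA_{w_j}$. Put
$$\chi_\iota=r\wedge[2r-60d_\iota]^+,\qquad\psi_\iota=r\wedge[3r-60d_\iota]^+.$$
At most one $\psi_\iota$ is nonzero. Define $F$ by
$$r'=\sum_\iota\psi_\iota,\qquad e'_\sigma=\sum_{\iota\text{ leading to }\sigma}\chi_\iota,\qquad x_j'=\sum_\iota\big([L_{\iota j}]^+\wedge\psi_\iota\big).$$
If $d_\iota\le r/30$, then $F$ preserves $r$ and updates the stacks exactly. If $d_\iota\le r/60$, it also writes the exact code of the next state.

If $F(F(\boldsymbol z))\ne0$, then $F(\boldsymbol z)$ has a nonzero state coordinate, so $d_\iota(\boldsymbol z)<r/30$ for some $\iota$. Decode a real number as a stack by popping while it lies in $B_0\cup B_1$, and appending zeros once it does not. Exact updates commute with this decoding. Hence an orbit that is nonzero after $k+1$ steps yields a run of $k$ steps. If $\mathsf C$ halts, some iterate of $F$ is therefore zero.

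If $\mathsf C$ does not halt, start from the code of the infinite run with $r=1$, and perturb step $i$ by $O(\epsilon10^{-i})$. While $d_\iota\le r/60$, errors in the state coordinates are erased, and errors in $r$ only add up. An error in $x_j/r$ is multiplied by $5$ at a pop and by $1/5$ at a push. Only pushed symbols are popped, so an error made at step $i$ is never multiplied by more than $5^{i+1}$. The total error is $O(\epsilon)$, and so $d_\iota\le r/60$ persists.

For $u,v\ge0$, the numbers $2\max\{u,v\}$, $2(u\wedge v)$ and $2[u-v]^+$ can be built from the operations $u+v$ and $|u-v|$. So for some positive integer $D$, the map $DF$ is computed by a circuit of these gates. Add a zero wire $o$. Pad the circuit with identity gates so that it has $\nu$ levels, each reading only the previous level and $o$, and so that $\mu=D^{1/\nu}\le2$. Identify the output level with the input level $0$. Add a wire $\rho$ that copies coordinate $r$ of level $0$. Let $\Psi$ update all wires simultaneously.

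This map has the form (2), and it carries $\nu$ separate orbits of $DF$ around the circuit. This proves (a).

For (b), evaluate the circuit on the initial code with $r=1$. Let $\hat{\boldsymbol z}$ hold $\mu^{1-j}$ times these values at level $j=0,\dots,\nu-1$, and put $\hat z_\rho=1$. Without errors, $z^k_\rho=\mu^k$. The gates are Lipschitz, so the perturbation estimate applies to each of the $\nu$ orbits. We may take $C_0=2^{\nu+3}$. ■

## VI. Computation in a Network with Saturated Sources

In this section all sources have infinite backlog, and the state consists of the relay queues.

### A. Relays and Monomials

Put $\beta_j=1/(1-p_j)$, so that relay $j$ is silent with probability $\beta_j^{I_j-1}$. A *monomial* is a positive rational constant times a product of factors $\beta_i^{I_i}$ over distinct relays.

Let $U,V$ be monomials not involving $j$. Let the relays in $U$ jam the incoming link of $j$, and those in $V$ its outgoing link. Add a one-hop flow whose source, the *attenuator* of $j$, jams only that outgoing link. For a small rational $\kappa$, common to all relays, we can choose the access probabilities of the source and the attenuator so that $j$ gains and loses a packet with probabilities
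$$\kappa U\beta_j^{I_j}\qquad\text{and}\qquad\kappa V(1-I_j).$$
We then say that $j$ has *type* $(U,V)$. In this section the unit of time is $1/\kappa$ slots. Equation (1) becomes
$$q_j'=\langle U-V\rangle+\langle I_j((\beta_j-1)U+V)\rangle, \tag{3}$$
so $q_j$ is the reflection of $\int(U-V)$.

### B. The Core Network

Fix $\gamma=1000$. A rational $\beta\in[100,200]$ and a large integer $K$ will be chosen later. Put $\eta=2^{-K}$. We always assume that $K\eta$ is below a small absolute constant. The index $m$ is taken modulo 3. The *core* has three kinds of relays.

*Clock.* There are groups $G_0,G_1,G_2$ of $K$ relays each, with access probability $1/2$. Put
$$\Gamma_m=2^{-(\text{number of nonempty relays in }G_m)}\in[\eta,1].$$
Relays in $G_m$ have type $((\gamma+1)\Gamma_{m+1},V_m)$. Here $V_0=V_2=1$ and $V_1=\beta^{I_\rho-1}$, where $\rho$ is one of the registers defined next.

*Registers.* These have $\beta_j=\beta$ and form three layers. Layer 0 has one register for each coordinate of $\Psi$. A register in layer $m$ has *in-jammers* and *out-jammers* in layer $m-1$:

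- a register in layer 0 has two of each, all four private to it;
- a register in layer 2 has one of each, both private to it;
- a register in layer 1 has one of each, possibly equal, and different from $\rho$.

Let $\Pi_Y^{\rm in}$ and $\Pi_Y^{\rm out}$ be the products of $\beta^{I_X}$ over the in-jammers and out-jammers $X$ of $Y$. A register $Y$ in layer $m$ has type
$$\big(\eta^{-1}\Gamma_{m-1}\Gamma_{m+1}\Pi_Y^{\rm in},\ \ \eta^{-1}\Gamma_{m-1}\Gamma_m\Pi_Y^{\rm out}\big). \tag{4}$$

Label register $i$ of layer 0 by $z_i$. Label each register of layers 1 and 2 by the label of its out-jammer minus the label of its in-jammer. Choose the wiring so that the in-jammers of register $i$ have label $0$ and its out-jammers have labels $\pm(z_a+z_b-z_c-z_e)$, as in (2). This is possible because the form equals $(z_a-z_c)-(z_e-z_b)$.

*Sensors.* There are three relays $E_m$, with access probability $3/4$ and type $(2\Gamma_m,1)$.

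We also specify pairs of monomials $(U,V)$, called *tests*. Put $\delta_1=10^{-14}$; a rational $\delta_2\in(0,1)$ will be chosen later.

(T1) The pair $(32,\ 4^{I_{E_0}+I_{E_1}+I_{E_2}})$.

(T2) For each register $Y$ in layer $m$, the pairs $((1+\delta_1)U_Y,V_Y)$ and $((1+\delta_1)V_Y,U_Y)$, where $U_Y=\Gamma_{m-1}\Pi_Y^{\rm in}$ and $V_Y=\Gamma_{m-1}\Pi_Y^{\rm out}$.

(T3) The pair $(\Gamma_0\beta^{I_o},\ (1+\delta_2)\Gamma_0\beta^{I_\rho})$.

A negative value of $\int(U-V)$ will indicate, respectively, that the clock has stopped, that the data are too large, or that the data have vanished.

### C. One Phase of the Clock

In *phase* $m$, group $G_m$ is nearly always empty, $G_{m+1}$ drains, and $G_{m-1}$ fills. By (4), layer $m-1$ fills, layer $m$ drains, and layer $m+1$ records differences between the emptying times in layer $m$. We now make this precise.

Take $G_m$ together with no register, one register of layer $m$, or (for $m=2$) two registers that jam the same link. Treat all other relays as nonempty. The resulting chain has total arrival rate $O(K\eta)$, and total departure rate at least $1/\beta$ away from the origin. So Proposition 1 applies, and the origin has stationary probability $1-O(K\eta)$.

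The law of this chain does not depend on which registers were chosen. Indeed, the clock acts on all registers of a layer in the same way. Their jammers in layer $m-1$ do not jam $G_m$ and are not shared within a pair. It is immaterial whether the in-jammer and out-jammer of a register coincide, since a relay cannot both send and receive in one slot.

Let $a_i$, which also depends on $m$, be the stationary mean of $\Gamma_m\beta^{\text{number of empty registers}}$ in the chain with $i$ registers. Then $a_i=\beta^i+O(K\eta)$, with an absolute implied constant.

A *regular start* of phase $m$, of size $\ell>0$, is a state of the clock and registers such that:

- $G_m$, $G_{m-1}$ and layer $m-1$ are empty, and all relays of $G_{m+1}$ have level $\ell$;
- the levels in layer $m+1$ lie in $[\ell/2000,\ell]$;
- the levels $x_X$ in layer $m$ lie in $[0,\ell/2]$ and differ by at most $10^{-9}\ell$.

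The *ideal phase* from this start is the following piecewise linear path. Group $G_m$ stays at zero. Register $X$ of layer $m$ decreases at rate $a_0-\eta$ until time $\tau_X=x_X/(a_0-\eta)$, and then stays at zero. The other clock relays and registers count as nonempty and follow their net inputs. In these net inputs, and in the tests (T2) and (T3), each monomial is replaced by its stationary mean in the chain formed by $G_m$ and those of its registers for which $\tau_X$ has passed. The phase ends when $G_{m+1}$ reaches zero.

The phase lasts between $\ell$ and $201\ell$, and all $\tau_X\le0.6\ell$. Layer $m-1$ fills at the common rate $a_0-\eta$. Layer $m+1$ moves only between the first and last $\tau_X$, at speed at most $\beta^2$, so it stays above $\ell/4000$.

Over a phase of length $T$, the integrals of $\Gamma_m\beta^{I_X}$ and $\Gamma_m\beta^{I_X+I_{X'}}$ are
$$a_1T-(a_1-a_0)\tau_X,\qquad a_2T-\frac{a_2-a_0}{2}(\tau_X+\tau_{X'})-\frac{a_2-2a_1+a_0}{2}|\tau_X-\tau_{X'}|.$$
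Hence for $m=0,1$, a register in layer $m+1$ changes by
$$\alpha_m(x_{\rm out}-x_{\rm in}),\qquad\alpha_m=\frac{a_1-a_0}{a_0-\eta}, \tag{5}$$
where $x_{\rm out},x_{\rm in}$ are the levels of its jammers. For $m=2$, if its in-jammers have level $x$ and its out-jammers have levels $x\pm e$, it changes by
$$\alpha_2|e|,\qquad\alpha_2=\frac{a_2-2a_1+a_0}{a_0-\eta}. \tag{6}$$

Consider consecutive ideal phases. Let $T_k$ be the length of the $k$-th phase 0. Let $\boldsymbol z^k$ be the levels of layer 0 at its start, minus the level of $o$. All registers in a layer have the same level when they finish filling. So (5) and (6) give the first of the two identities
$$\boldsymbol z^{k+1}=h\Psi(\boldsymbol z^k),\qquad T_{k+1}=gT_k+\omega z_\rho^{k+1}, \tag{7}$$
with $h=\alpha_0\alpha_1\alpha_2$. The second holds because all clock speeds are constant within a phase, except that $G_1$ speeds up at $\tau_\rho$. Up to errors $O(K\eta)$, the constants are
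$$h=(\beta-1)^4,\qquad\omega=1-1/\beta,\qquad g=\gamma^3+\omega(\gamma^2+\gamma). \tag{8}$$
To this accuracy, phases 1 and 2 last $\gamma T_k$ and $\gamma^2T_k$. Group $G_1$ then has level $(\gamma+\omega)\gamma^2T_k$. It drains at rate $1/\beta$ for time $\gamma T_k+z_\rho^{k+1}$, and at rate $1$ afterwards.

Although the constants are known only approximately, the identities (7) are exact.

*Lemma 3:* There is a constant $C_1$, depending on the core, with the following property. Start within distance $\Delta$ of a regular start of phase $m$ of size $\ell$, where $\ell^{3/4}\le\Delta\le\ell/C_1$. Then, with probability $1-O(\ell^{-3})$:

(a) the clock, the registers, and the integrals of the monomials in (T2) and (T3) stay within $C_1\Delta$ of the ideal phase;

(b) a relay of $G_{m+1}$ first empties within time $C_1\Delta$ of the ideal end, and the queues of $G_m$ and layer $m$ are then at most $\ell^{3/4}$;

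(c) the sensor $E_m$ is nonempty from time $C_1\Delta$ until that moment.

*Proof:* W.h.p. all martingale terms are $O(\Delta)$. Stop when a relay of $G_{m+1}$ or layer $m+1$ first empties. Until then $\Gamma_{m+1}=\eta$. A relay of $G_m$ therefore gains packets at rate at most $2(\gamma+1)\eta$, and loses them at rate at least $1/\beta$ when nonempty. Bounding its departures by its initial level plus its arrivals gives
$$\int_0^t\Gamma_m\ge0.99t-O(\Delta). \tag{9}$$

So the net inputs of $G_{m-1}$ and $E_m$ are at least $0.9t-O(\Delta)$, and these relays are nonempty from time $O(\Delta)$ on. After that $\Gamma_{m-1}=\eta$, and the same argument applies to layer $m-1$. Jumps are bounded, so this initial period changes every quantity by $O(\Delta)$.

From then on, every relay outside $G_m$ that jams $G_m$ or layer $m$ is nonempty. Proposition 1 for $G_m$ shows that each register $X$ in layer $m$ follows its ideal line, and empties at time $\tau_X+O(\Delta)$. At these times apply Proposition 1 to the chains with one and two registers, which start from states of size $O(\Delta)$.

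This gives all the required integrals up to $O(\Delta)$, including the net inputs of $G_{m+1}$ and layer $m+1$. Hence the stop is caused by $G_{m+1}$, within $O(\Delta)$ of the ideal end. The last assertion of Proposition 1 gives the bound in (b). ■

Use Lemma 3 with a union bound over starting slots, for a countable dense set of regular starts. By the Borel–Cantelli lemma, fluid limits almost surely have the following property.

(P) Whenever the state is at distance less than $\Delta\le\ell/C_1$ from a regular start of size $\ell$, conclusion (a) of Lemma 3 holds from that time.

A *fluid sample path* (FSP) of the core is a Lipschitz path, with its occupation times, that satisfies (1) and (P). This class is closed under rescaling and under locally uniform limits.

### D. Behavior of the Tests

*Proposition 2:* One can compute $\beta,K,\delta_2$ and a rational $\delta_0>0$ such that:

(a) If $\mathsf C$ halts, then every FSP of the core has a test with $\liminf_{t\to\infty}t^{-1}\int_0^t(U-V)\le-\delta_0$.

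(b) Otherwise, from some initial state and with positive probability, the stochastic core satisfies $\liminf_{t\to\infty}t^{-1}\int_0^t(U-V)>0$ for all tests.

It is essential that $\delta_0$ is computed without knowing the running time of $\mathsf C$.

*Proof:* Put $H=h\mu$ and $\xi=c/C_0$, where $c$ is a sufficiently small absolute constant. With the values (8), the ratio $g/H$ exceeds $1$ at $\beta=100$ and is below $0.7$ at $\beta=200$. So we can compute a rational $\beta$, and then $K$, such that the true constants satisfy
$$\xi<1-g/H<2\xi.$$
Let $\delta_2$ be a sufficiently small absolute multiple of $\xi$, and put $\delta_0=\min\{\delta_2/4,10^{-10}\}$.

*Part (a).* Suppose an FSP violates the claim. A limit of its rescalings $s^{-1}\boldsymbol q(s\,\cdot)$, as $s\to\infty$, is an FSP with $\boldsymbol q(0)=0$ and
$$\int_0^t(U-V)\ge-\delta_0t\quad\text{for all tests and all }t. \tag{10}$$
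We show that no such path exists.

By (3), the relays in $G_m$ have a common level $c_m(t)$. Suppose all $c_m$ vanish on $[0,s]$, with $s>0$. Then $(\gamma+1)\int_0^s\Gamma_m\le s$ for each $m$. Each sensor receives at most $8s/1001$, and so is nonempty for at most that long. All three are empty for time at least $0.97s$, which violates (10) for (T1). Thus the clock is nonzero at arbitrarily small times.

While all three $c_m$ are positive, they all decrease. Since they start at zero, this never happens. Any other nonzero clock state has $c_m=0<c_{m+1}$ for exactly one $m$. As long as $c_{m+1}>0$, the level $c_m$ stays zero and $\langle\Gamma_m\rangle\ge0.99$, as in (9). So $c_{m-1}$ grows at a rate in $[989,1001]$, and $c_{m+1}$ decreases at a rate in $[1/201,1]$. When $c_{m+1}$ reaches zero, the same description applies with $m+1$ in place of $m$.

It follows that $(0,\infty)$ is divided into phases. There is no first phase, because $c_{m+1}$ decreases during phase $m$ and the clock starts at zero. The phase lengths $S_i$ and end times $t_i$, $i\in\mathbb Z$, satisfy
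$$989\le S_{i+1}/S_i\le2.1\cdot10^5,\qquad t_i\le1.01S_i.$$

By (10) and (T2), $|\int_0^t(U_Y-V_Y)|\le10^{-9}t$ for each register $Y$. Suppose $Y$ is in layer $m$, and the $i$-th phase is a phase $m+1$. By (4), $Y$ grows in this phase at rate at least $0.98$, whatever its jammers do. In the next phase its net input has rate $\langle U_Y-V_Y\rangle$, so it moves by at most $2\cdot10^{-9}t_{i+1}<S_i/1000$.

Thus every register is positive in the interior of these two phases. Consequently $\Pi_Y^{\rm in}=\Pi_Y^{\rm out}=1$ outside phases $m-1$, and $Y$ fills at rate at most $1$. Its level at time $t_{i+1}$ is then at most $1.02S_i$. It drains at rate at least $0.98$ in the following phase, and so it empties.

All registers in layer $m$ therefore start filling from zero and have equal levels at $t_i$. At $t_{i+1}$ their levels differ by at most $4\cdot10^{-9}t_{i+1}$, while $c_{m+1}\ge989S_{i+1}$. These bounds show that every phase has a regular start. By (P), every phase is ideal.

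So (7) holds for all $k\in\mathbb Z$, and Lemma 2(a) gives $\boldsymbol z^k=0$ for all $k$. At the end $t$ of any phase 0 we then have
$$\int_0^t\Gamma_0\beta^{I_o}=\int_0^t\Gamma_0\beta^{I_\rho}\ge t/2.$$
The integral for (T3) is at most $-\delta_2t/2$, contradicting (10).

*Part (b).* Put $s=\omega/(1-g/H)$, so that $1/(3\xi)\le s\le1/\xi$. For large $n$, start phase 0 with $\boldsymbol z^0=n\hat{\boldsymbol z}$. Take the clock level and the common levels of the layers to be those left by an ideal cycle with $T_{-1}=ns/H$, and round to integers. End each phase when a relay of the draining group first empties.

We first check that the error $\Delta$ in Lemma 3 does not accumulate. Relays of one clock group have the same net input up to their martingale terms, and they start equal. So, with probability tending to one, their levels differ by $O((n+t)^{3/4})$ for all $t$. Lemma 3(b) bounds the other queues that should be empty. Reading the remaining levels from the actual state, we may thus apply the lemma in each phase with $\Delta=O(\ell^{3/4})$, provided the inequalities defining a regular start hold.

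As long as they do, (7) holds with errors $O(T_k^{3/4})$. Since $H^{1/4}>10$, Lemma 2(b) applies to $\boldsymbol z^k/(nh^k)$ with $\epsilon=O(n^{-1/4})$. As $g/H<1$, induction gives, uniformly in $k$ as $n\to\infty$,
$$z_\rho^k=(1+o(1))nH^k,\qquad T_k=(1+o(1))snH^k,\qquad\|\boldsymbol z^k\|\le4cT_k.$$

By (5) and (6), all differences within a layer during cycle $k$ are at most an absolute multiple of $cT_k$. All phase lengths in this cycle are within absolute factors of $T_k$. At the start of phase $m$, layer $m+1$ has level about $\ell/\gamma$, and layer $m$, filled one phase earlier, is lower still. For small $c$ the starts are therefore regular, and the induction continues. The failure probabilities have a sum tending to zero as $n\to\infty$.

It remains to check the tests for large $t$. For (T1), Lemma 3(c) gives $V\le16$ outside a set of times of measure $o(t)$.

For (T2), the integrals of $U_Y$ and $V_Y$ are at least an absolute positive multiple of $t$, and they differ by at most an absolute multiple of $ct$. So these tests hold if $c$ is small.

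For (T3), the integral of $\Gamma_0(\beta^{I_o}-\beta^{I_\rho})$ is nondecreasing in ideal phases, and gains $\alpha_0z^k_\rho$ in cycle $k$. It is therefore at least an absolute positive multiple of $\xi t$. This exceeds $2\delta_2\beta t$ by the choice of $\delta_2$. ■

## VII. Stochastic Stability with Exogenous Arrivals

We now give the sources Bernoulli arrivals and prove Theorem 2. Two additional relays slow down the whole network, so that the sources become backlogged and the core runs. If a test fails, these two relays are kept nearly silent until all queues have drained. Time is again measured in slots.

### A. Construction

Put $\delta=\delta_0/10^6$. For each test $(U,V)$ add $k$ *monitors*: relays of type $(U,V)$ with access probability $1/2$. They do not jam the core. We take $\kappa$ small enough for these types too. There is a computable $c_*>0$, independent of $k$, such that every nonempty node introduced so far succeeds with probability at least $c_*$ per slot.

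Choose a positive rational $\varepsilon\le\min\{c_*,10^{-8}/R\}$. Then choose $k,b,L$ such that
$$\frac\delta4\,2^{k\delta/2}\ge\frac2\varepsilon,\qquad b=\frac{\delta\varepsilon^2}{48000},\qquad\frac{\varepsilon}{2000}\le(1-b)^L\le\frac{\varepsilon}{1000}.$$
Add the following flows.

1. Two two-hop flows with relays $M_1,M_2$. Their sources have access probability $1/2$, and the relays $1-\varepsilon$. Each $M_i$ has an attenuator with access probability $1-\varepsilon/(4(1-\varepsilon))$. Each $M_i$ jams every link of the final network except its own outgoing link.

2. A one-hop flow with source $J$ and access probability $1-1/(2L)$. All monitors jam its link.

3. $L$ two-hop flows with relays $W_1,\dots,W_L$. Their sources have access probability $1/2$, and the relays $b$. Node $J$ and all $W_i$ jam the incoming link of each of these relays. All $W_i$ also jam the incoming links of $M_1$ and $M_2$.

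Call a slot *clear* if $M_1$ and $M_2$ are silent. Its conditional probability is
$$\Phi=\varepsilon^{2-I_{M_1}-I_{M_2}}\ge\varepsilon^2.$$
Apart from departures from $M_1$ and $M_2$, packets move only in clear slots. Observed in those slots, the core and the monitors evolve exactly as in Section VI, as long as their sources and attenuators are nonempty.

A nonempty $M_i$ succeeds with probability at least $\Phi/4$, with equality if its attenuator is nonempty. A nonempty $J$ succeeds with probability $\Phi b_J2^Z$, where $Z$ is the number of empty monitors and $b_J$ is a computable constant.

Put $\lambda=\varepsilon/10^6$. Give each $W$-flow the rate $b/2$, the flow of $J$ the rate $\lambda_J=b_J\lambda/10$, and every other flow the rate $\lambda$.

### B. Transience

*Proof of Theorem 2(b).* Force $M_1$, $M_2$, the monitors, $J$, and all sources of rate $\lambda$ to behave as nonempty. Slots are then clear with probability $\varepsilon^2$. Start the core as in Proposition 2(b). We claim that, with positive probability, the net input of every forced queue tends to infinity.

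For the monitors this is Proposition 2(b). For the sources it follows from $\theta\lambda>\varepsilon^2$ and $\theta\lambda_J>b_J\varepsilon^2$.

Each $W_i$ receives on average at most $1/(4L)$ packets per clear slot, and its attempts in clear slots all succeed. So in the long run some $W_i$ transmits in at most a quarter of the clear slots. Each $M_i$ therefore receives packets at rate at least $3\varepsilon^2/8$, and loses them at rate $\varepsilon^2/4$. This proves the claim.

The initial levels of the forced queues do not affect this system. If they are large enough, then with positive probability none of these queues ever empties. On that event the forced and actual systems coincide, so the chain is transient. ■

### C. Stability

Suppose $\mathsf C$ halts and $\theta\le1$. In a fluid limit put $\phi=\langle\Phi\rangle$ and $v(t)=\int_0^t\phi\ge\varepsilon^2t$. Let $q_M$ be the total level of $M_1$ and $M_2$. Let $x_i,y_i$ be the source and relay levels of the $i$-th $W$-flow.

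*Lemma 4:* For positive constants $C_2,C_3$, fluid limits satisfy
$$C_2q_M'\le\phi-0.99+C_3\sum_i\langle\Phi I_{W_i}\rangle. \tag{11}$$

*Proof:* Let $Y=Q_{M_1}+Q_{M_2}$ and $f(Y)=(4/\varepsilon)(Y+[Y-1]^+/\varepsilon)$. Suppose all $W_i$ are nonempty. Then each $M_i$ receives a packet in a clear slot with probability at most $\varepsilon/2000$. If $Y=0$, a simultaneous arrival at both relays raises $f$ by about $4/\varepsilon^2$, so its probability must be of order $\varepsilon^2$. The two incoming links share the jammers $W_i$, so we exclude such arrivals by one more interference relation.

*The source of each $M_i$ also jams the incoming link of the other.* This completes the construction, together with the following adjustment of constants: the attenuators of $M_1,M_2$ have access probability $1-\varepsilon/(8(1-\varepsilon))$, in place of the value in item 1. A nonempty $M_i$ then succeeds with probability at least $\Phi/8$. In Section VII-B the input and output rates of $M_i$ are both halved, to $3\varepsilon^2/16$ and $\varepsilon^2/8$, so that proof is unchanged. Accordingly, we use the function $2f$.

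Now $Y$ changes by at most one in a slot. It increases with probability at most $\Phi\varepsilon/2000$, since exactly one of the two sources transmits with probability at most $1/2$. The drift of $2f$ is bounded as follows.

- If $Y=0$, it is at most $(8/\varepsilon)(\varepsilon/2000)<0.01$.
- If $Y=1$, then $\Phi=\varepsilon$. Departures contribute at most $-1$, and arrivals at most $(16/\varepsilon^2)(\varepsilon^2/2000)<0.01$.
- If $Y\ge2$, it is at most $-(8/\varepsilon^2)\Phi(1/8-\varepsilon/2000)\le-0.99$.

So the drift is at most $0.01-1\{Y\ge1\}\le\Phi-0.99$. If some $W_i$ is empty, further arrivals add at most $16\Phi/\varepsilon^2$. Since $f$ has bounded increments and is affine for $Y\ge1$, (11) follows. ■

An FSP of the full network is a Lipschitz path, with its occupation times, satisfying (1), (11), and the following condition. On intervals where the sources and attenuators of the core are positive, the core satisfies (P) in the time $\kappa v$, with occupation times weighted by $\Phi$. Fluid limits are almost surely FSPs, and the class is closed under locally uniform limits.

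*Lemma 5:* Every FSP reaches the origin in finite time.

*Proof:* We begin with three observations.

*Domination.* Let $u_r$ be the total level of a flow $r$ that is not a $W$-flow. Each nonempty node on its route succeeds with probability at least $100\lambda_r\Phi$. (For the sources of the $M$-flows, this probability is at least $\Phi\varepsilon/8000$.) So $u_r'/\lambda_r\le\theta-100\phi$ when $u_r>0$. On the other hand, $(x_i+y_i)'\ge b(\theta/2-\phi)$. Hence $u_r/\lambda_r-100(x_i+y_i)/b$ decreases at rate at least $49\theta$ while positive. After some time $t_0$,
$$u_r\le100\lambda_r(x_i+y_i)/b\quad\text{for all such }r\text{ and all }i. \tag{12}$$

*Synchronization.* The $x_i$ are reflections of the same net input. So the cumulative inputs to the relays $W_i$ differ by bounded amounts. Each relay is offered service $bv$. Therefore $|y_i-y_j|\le d_0$ at all times, for a constant $d_0$.

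*Shutdown.* Put $\Lambda=q_M/\varepsilon+2q_J/b_J$, and suppose $\min_iy_i>b\Lambda$ at some time. While all $y_i>0$, the level $q_M$ decreases at rate at least $\phi/10$ until it is zero. This takes at most $10q_M$ units of $v$, during which $J$ gains at most $10q_M\lambda_J/\varepsilon^2$. Afterwards (11) gives $\phi\ge0.99$, and $q_J$ decreases at rate at least $b_J\phi/2$ until it is zero.

The two stages together take at most $\Lambda$ units of $v$. So each $y_i$ loses at most $b\Lambda$ and remains positive. From then on, while all $y_i>0$, we have $q_M=q_J=0$. Since $J$ sends at rate at most $\lambda_J$, it is empty in at least half of the clear slots. The input rate of $W_i$ is then at least $\phi\varepsilon/8000>b\phi$ if $x_i>0$. Thus, during this period,
$$\phi\ge0.99,\qquad(x_i+y_i)'\le-0.49b,\qquad y_i'>0\ \text{ if }x_i>0. \tag{13}$$

*Step 1: all $x_i$ vanish simultaneously at arbitrarily large times.* Otherwise the largest one, say $x_1$, is positive from some time on.

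Suppose that at a later time $\min_iy_i>d_0+b\Lambda$. After the shutdown, $y_1>d_0$, and $y_1$ increases by (13). So all $y_i$ stay positive forever, contradicting the second inequality in (13). Hence $y_1\le2d_0+b\Lambda$ for all large times.

We have $q_M\le v+O(1)$ and $q_J\le\lambda_Jv/\varepsilon^2+O(1)$, so $\Lambda\le2v/\varepsilon+O(1)$. The cumulative input to $W_1$ is therefore at most $3bv/\varepsilon+O(1)$. Since $x_1>0$, its rate is at least $(\varepsilon/4000)\langle\Phi I_J\rangle$. By the choice of $b$,
$$\int_0^t\Phi I_J\le\delta v/4+O(1). \tag{14}$$

Thus $J$ sends at least $b_Jv/2-O(1)$, while it receives $\theta b_J\lambda t/10$. This gives $v\le\theta\lambda t/5+O(1)$. Every source of rate $\lambda$ receives $\theta\lambda t$ and sends at most $v$, so it is eventually positive forever. From then on the core, in time $\kappa v$, is an FSP in the sense of Section VI.

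Apply Proposition 2(a), and then (3) to the monitors of the resulting test. Since $U+V\le10^5$, there are arbitrarily large $t$ at which each of these $k$ monitors has been empty for at least $\delta v$ units of clear time. Then $Z\ge k\delta/2$ for at least $\delta v/2$ units of clear time. By (14), $J$ is nonempty for at least $\delta v/4-O(1)$ of them. So it sends at least
$$b_J2^{k\delta/2}\delta v/4-O(1)\ge2b_Jv/\varepsilon-O(1).$$
But it receives at most $\lambda_Jv/\varepsilon^2<b_Jv/\varepsilon$. This contradiction proves Step 1.

*Step 2: the $W$-flows eventually coincide.* By Step 1 the $x_i$ coincide from some time on. After that, the $y_i$ are reflections of the same net input. Suppose the largest, say $y_1$, never reaches zero. Then $\int_0^\infty\Phi I_{W_i}<\infty$ for every $i$, and (11) gives $v\ge0.99t-O(1)$. But $(x_1+y_1)'=b(\theta/2-\phi)$ gives $v\le t/2+O(1)$, a contradiction. So $y_1$ reaches zero, and afterwards the $y_i$ coincide too.

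*Step 3.* Write $x,y$ for the common levels. By Step 1, take a later time, beyond $t_0$, at which $x=0$. If $y=0$, then (12) shows that the path is at the origin. Otherwise (12) gives
$$b\Lambda\le(200\lambda/\varepsilon+20\lambda)y<y,$$
so a shutdown occurs. By (13), $y$ then reaches zero in finite time, and it can do so only when $x=0$. At that time the path is at the origin, by (12). ■

*Proof of Theorem 2(a).* We argue as in [16]. The FSPs with $\|\boldsymbol q(0)\|=1$ form a compact set. By Lemma 5, there is $T$ such that each of them has norm below $1/4$ at some time in $[0,T]$.

For an initial state of norm $n$, let $\tau$ be the first time at which $\|\boldsymbol Q\|\le n/2$, capped at $\lceil Tn\rceil$. Then $\mathbb P\{\|\boldsymbol Q(\tau)\|\le n/2\}\to1$ as $n\to\infty$, uniformly in the initial state. Since jumps are bounded, for large $n$,
$$\mathbb E\|\boldsymbol Q(\tau)\|\le\frac{3n}{4}\le n-\frac{\mathbb E\tau}{4(T+1)}.$$
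An irreducible chain with bounded jumps that satisfies such an inequality outside a finite set is positive recurrent, by Foster's criterion for stopping times [14, Ch. 8]. ■
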